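# Minimax Sample Complexity of Distributionally Robust Constrained MDPs, With and Without Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator queries are needed to bound both the sub-optimality and the violation by $\epsilon$ in a robust constrained Markov decision process (CMDP). The process has $S$ states, $A$ actions, horizon $H$ and total variation radius $\rho$. Ghosh (2024) states the bound $\tilde O(SAH^5/\epsilon^2)$ for an algorithm that uses a policy optimization oracle. Put $B=\min\{H,1/\rho\}$. We show that $\tilde O(SAH^3B/\epsilon^2)$ queries suffice, in polynomial time and without an oracle, if the learned policy may keep $O(\log(H/\epsilon))$ bits of memory. This rate is optimal. If the learned policy must be Markov, as in that paper, the minimax sample complexity is $\tilde\Theta(S^2AH^3B/\epsilon^2)$. This improves the stated bound when $S\ll H^2/B$ and disproves it when $S\gg H^2/B$. The lower bounds assume $B\ge15\lceil\log_AS\rceil$. *With one constraint and any positive radius, insisting on a Markov policy costs a factor $\tilde\Theta(S)$ in samples once $\epsilon$ is small.*

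## 1 Introduction

Safety and resource requirements in reinforcement learning are commonly modelled by a CMDP, in which reward is maximized subject to a lower bound on expected utility (Altman, 1999). A policy trained on a simulator can miss this bound after deployment, because the simulator is imperfect. The robust CMDP therefore evaluates the reward and the utility under their respective worst models near the simulator.

Ghosh (2024) gave the first sample complexity statement for this problem. It exceeds the optimal rate for unconstrained robust MDPs by a factor between $H$ and $H^2$, and it assumes an oracle for a nonconvex program. Its proof also applies a fixed-policy concentration bound to a policy chosen from the data. This leaves the following question open.

*What is the minimax sample complexity of a robust CMDP, and does it depend on the kind of policy that is returned?*

**Our Contributions:** For an uncertainty set $\mathcal P$ around an unknown nominal model, let $\pi^*$ solve

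$$\max_{\pi\ \text{Markov}}V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge b,\qquad\text{where } V_f^\pi:=\min_{P\in\mathcal P}V_f^{\pi,P}(s_1).\tag{1}$$

We use the benchmark and accuracy criterion of Ghosh (2024).

**Definition 1.** *A policy $\hat\pi$ is $\epsilon$-accurate if $V_r^{\hat\pi}\ge V_r^{\pi^*}-\epsilon$ and $V_g^{\hat\pi}\ge b-\epsilon$.*

With $B=\min\{H,1/\rho\}$, we prove the following.

1. A polynomial-time algorithm finds an $\epsilon$-accurate policy with logarithmically many bits of memory from $\tilde O(SAH^3B/\epsilon^2)$ samples (Theorem 1). This removes the oracle and saves a factor $\max\{H,\rho H^2\}$.
2. The oracle-based algorithm of Ghosh (2024) finds an $\epsilon$-accurate Markov policy from $\tilde O(S^2AH^3B/\epsilon^2)$ samples (Theorem 2).
3. Both rates are optimal in $S,A,H,\rho$ and $\epsilon$ simultaneously, up to logarithms, even for adaptive learners (Theorem 3). The Markov lower bound holds for $\rho\ge\min\{1/H,24\epsilon\}$. In particular, no algorithm with Markov output has the guarantee stated in Theorem 1 of Ghosh (2024).

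### 1.1 Related Literature

**CMDP:** Without robustness, the sample complexity is linear in $S$. Vaswani et al. (2022) prove near-optimal bounds using strong duality.

**Robust MDP:** Xu et al. (2023) obtain $\tilde O(SAH^5/\epsilon^2)$ without constraints. Shi et al. (2023) find the optimal discounted rate under total variation. The single-agent case of Shi et al. (2024) gives the episodic rate $SAH^3B/\epsilon^2$. Our variance analysis builds on their span bound and on the total variance argument of Azar et al. (2013). Theorem 3(a) is a version of their lower bound, which we prove for a fixed initial state and arbitrary output policies.

**Robust CMDP:** Wang et al. (2022) show that robust occupancy measures need not form a convex set. Kitamura et al. (2026) prove NP-hardness with several constraints. The closest successor to Ghosh (2024) is Ganguly and Ghosh (2025). They show that Markov policies can be sub-optimal, and they obtain $\tilde O(SAH^5/\epsilon^2)$ without an oracle by letting the policy track a budget. Their benchmark differs from (1): it consists of the policies that meet the threshold on every trajectory.

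**Techniques:** Dynamic programming over sets of promised values goes back to Abreu et al. (1990). It is used for multi-objective games by Chen et al. (2013), and a value-demand form is used for CMDPs by McMahan (2024). Our lower bound uses action trees (Domingues et al., 2021), paired perturbations (Paninski, 2008), and moment matching for $\ell_1$ functionals (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). Yin and Wang (2021) show that model-based evaluation of *all* policies costs an extra factor $S$. Our lower bound concerns finding *one* policy, by any method.

## 2 Problem Formulation

**Constrained Markov Decision Problem:** The state and action spaces $\mathcal S,\mathcal A$ have sizes $S,A$. Episodes start at $s_1$ and last $H$ steps. The reward $r_h(s,a)$ and utility $g_h(s,a)$ are known and lie in $[0,1]$. The range $[-1,1]$ in Ghosh (2024) is equivalent after rescaling $\epsilon$ by two. A Markov policy is a collection of distributions $\pi_h(\cdot|s)$. A general policy may also use the history and private randomness. We call an instance feasible if (1) is feasible.

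**Uncertainty Set on models:** For a known $\rho\in[0,1]$,

$$\mathcal P=\bigotimes_{h,s,a}\Big\{P\in\Delta(\mathcal S):\tfrac12\|P-P^0_{h,s,a}\|_1\le\rho\Big\}.$$

We call each $P^0_{h,s,a}$ a *row*, and we set $B=H$ when $\rho=0$.

**Generative Model:** A query $(h,s,a)$ returns an independent draw from $P^0_{h,s,a}$. We write $\hat P_{h,s,a}$ for the empirical law of $N$ such draws.

**Learning Goal:** A learner with budget $N_{\rm tot}$ makes at most that many queries, possibly adaptively. Let $N_{\rm any}$ be the least budget with which some learner returns an $\epsilon$-accurate policy with probability at least $3/4$ on every feasible instance. Define $N_{\rm Markov}$ in the same way for learners with Markov output.

**Robust Bellman Consistency equation:** Let $\mathcal L_PV$ be the minimum of $P'V$ over the ball of radius $\rho$ around $P$. For Markov $\pi$ and $f\in\{r,g\}$, Iyengar (2005) shows that $V_f^\pi=V^\pi_{f,1}(s_1)$, where $V^\pi_{f,H+1}=0$ and

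$$V^\pi_{f,h}(s)=\sum_a\pi_h(a|s)\big[f_h(s,a)+\mathcal L_{P^0_{h,s,a}}V^\pi_{f,h+1}\big].\tag{2}$$

Write $\operatorname{sp}(V)=\max V-\min V$. The following facts are standard.

**Lemma 1.** *(a) If $w\le V$, then $\mathcal L_PV\ge Pw-\rho\operatorname{sp}(w)$. Equality holds for $w=\min\{V,\alpha\}$ with some $\alpha\in[\min V,\max V]$. A worst row is obtained by moving the mass $\rho$ with the highest values of $V$ to a minimizer of $V$.*

*(b) Every Markov policy satisfies $\operatorname{sp}(V^\pi_{f,h})\le B$.*

## 3 Solution Methodology

We first explain what goes wrong with optimizing in the empirical model, and then describe our algorithm.

**Why fixed-policy concentration is not enough:** In an unconstrained problem, the empirically optimal policy after step $h$ is independent of the samples at step $h$. Under a constraint, the best way to trade reward for utility at a later state depends on how that state is reached. The continuation values can then overfit the earlier samples. Appendix C of Ghosh (2024) bounds the terms $T_3$ and $T_5$ by a lemma valid for a fixed policy, and so misses this dependence.

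### 3.1 Rationale behind the approach

Our policy remembers which trade-off it is pursuing. Continuation values can then be chosen from a short list that is prepared before the current step is sampled.

To obtain the right dependence on $H$ and $\rho$, we penalize each continuation by a small multiple of its variance. The next lemma shows that a Markov policy loses little under this penalty. It drives both upper bounds.

**Lemma 2.** *Fix a nominal model $P$, a Markov policy $\pi$, a payoff $f$ with values in $[0,1]$, and $0<\gamma\le1/(8B)$. Let $V_h$ be the robust values around $P$. There are functions $W_h$ and $w_{h,s,a}$ from $\mathcal S$ to $[-12\gamma BH,\,3H/2]$ such that*

$$W_{H+1}=0,\qquad W_1\ge V_1-12\gamma BH,\qquad w_{h,s,a}\le W_{h+1},\qquad\operatorname{sp}(w_{h,s,a})\le3B/2,$$

*and, writing $w=w_{h,s,a}$,*

$$W_h(s)\le\sum_a\pi_h(a|s)\big[f_h(s,a)+P_{h,s,a}w-\gamma\operatorname{Var}_{P_{h,s,a}}(w)-\rho\operatorname{sp}(w)\big].\tag{3}$$

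### 3.2 Handling the unknown nominal model

Vectors in $\mathbb R^2$ have a reward coordinate and a utility coordinate. Inequalities, squares, positive parts and scalar shifts act coordinatewise. Put $\mathbf f_h=(r_h,g_h)$ and

$$\eta=\frac{\epsilon}{96BH},\qquad\xi=\frac{\epsilon}{12H},\qquad J=\Big\lceil\frac{2H}{\xi}\Big\rceil,\qquad\phi_m(v)=v-\eta(v-m)^2.$$

Define the grids $G=\xi\mathbb Z\cap[-2H,2H]$ and $\Lambda=\{(i/J,1-i/J):0\le i\le J\}$.

The algorithm computes a *promise* $q_{h,s,\lambda}\in\mathbb R^2$ for each $\lambda\in\Lambda$. These define the sets

$$\mathcal C_h(s)=\operatorname{conv}\{q_{h,s,\lambda}:\lambda\in\Lambda\}-\mathbb R_+^2.$$

A *probe* at step $h$ is a tuple $\vartheta=(\lambda,l,m,u)\in\Lambda\times(G^2)^3$ such that $l\le m\le u\le l+2B$ and $l\in\mathcal C_{h+1}(s')$ for all $s'$. Its continuation is

$$v_\vartheta(s')\in\arg\max\{\lambda\cdot\phi_m(v):v\in\mathcal C_{h+1}(s'),\ l\le v\le u\},\tag{4}$$

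with ties broken by a fixed rule. The function $v_\vartheta$ does not depend on the samples at step $h$.

**Algorithm 1: Pessimistic promise iteration**

1. Set $q_{H+1,s,\lambda}=0$ for all $s,\lambda$.
2. For $h=H,\dots,1$:
   - Compute $v_\vartheta$ for every probe, and then draw $N$ samples from each row at step $h$.
   - For all $s,a,\vartheta$, compute
   $$q(s,a,\vartheta)=\big[\mathbf f_h(s,a)+\hat P_{h,s,a}\phi_m(v_\vartheta)-\rho(u-l)-\xi\big]_+.$$
   - For each $s$ and $\lambda\in\Lambda$, store a pair $(a,\vartheta)$ maximizing $\lambda\cdot q(s,a,\vartheta)$. Let $q_{h,s,\lambda}$ be its vector $q(s,a,\vartheta)$.
3. Choose $v^0\in\mathcal C_1(s_1)$ maximizing $v^0_r$ subject to $v^0_g\ge b-\epsilon$. If there is no such point, set $v^0=0$.

Promises are nonnegative, so $l=m=u=0$ always gives a probe.

### 3.3 Executing the policy without an oracle

The memory of the policy is an element of $\Lambda$. Initially it is drawn so that $\mathbb E\,q_{1,s_1,\lambda}\ge v^0$. At $(h,s,\lambda)$, the policy looks up the stored pair $(a,\vartheta)$ and plays $a$. On observing $s'$, it draws a new memory $\lambda'$ with $\mathbb E\,q_{h+1,s',\lambda'}\ge v_\vartheta(s')$. These distributions exist by the definition of $\mathcal C$ and are found by linear programming.

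For $\epsilon\le H$ we have $|G|\le49H^2/\epsilon$ and $|\Lambda|\le26H^2/\epsilon$. Hence there are at most $(49H^2/\epsilon)^7$ probes per step. Each problem (4) maximizes a concave quadratic over a polygon, so the number of arithmetic operations is polynomial.

## 4 Main Results

The three theorems are proved in Appendices B, C and D.

**Theorem 1 (policies with memory).** *Let $\rho\in[0,1]$, $\epsilon\in(0,H]$ and $\delta\in(0,1)$. On a feasible instance, run Algorithm 1 with*

$$N=\Big\lceil\frac{10^4H^2B}{\epsilon^2}\log\frac{49H^2SA}{\epsilon\delta}\Big\rceil.$$

*With probability at least $1-\delta$, its output is $\epsilon$-accurate. It uses $HSAN=\tilde O(SAH^3B/\epsilon^2)$ samples, and its output has at most $26H^2/\epsilon$ memory states.*

**Theorem 2 (Markov policies).** *Under the same assumptions, let*

$$N\ge\frac{1728H^2B}{\epsilon^2}\Big(S+\log\frac{HSA}{\delta}\Big),$$

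*and let $\hat V$ denote robust values around $\hat P$. With probability at least $1-\delta$, we have $|\hat V_f^\pi-V_f^\pi|\le\epsilon/3$ for all Markov $\pi$ and all $[0,1]$-valued payoffs $f$ simultaneously. On this event, for any $\beta\ge3H/\epsilon$, every Markov maximizer of Ghosh's rectified objective*

$$\hat V_r^\pi-\beta\,(b-\epsilon/3-\hat V_g^\pi)_+$$

*is $\epsilon$-accurate.*

**Theorem 3 (lower bounds).** *There are absolute constants $c,C>0$ with the following property. Let $A\ge2$, $S\ge C$ and $d=\lceil\log_AS\rceil$. Suppose that $B\ge15d$ and $0<\epsilon\le cH/(d\log S)$.*

*(a) We have*
$$N_{\rm any}\ge\frac{c\,SAH^3B}{d^3\epsilon^2}.$$

*(b) If also $\rho\ge\min\{1/H,24\epsilon\}$ and $S\ge C\log^3(HSA)$, then*
$$N_{\rm Markov}\ge\frac{c\,S^2AH^3B}{d^3\epsilon^2\log S}.$$

When $S<C\log^3(HSA)$, part (a) already gives the bound in (b) up to logarithms. We therefore obtain the following.

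**Corollary 1.** *Under the standing assumptions of Theorem 3, and for $\rho\ge\min\{1/H,24\epsilon\}$,*

$$N_{\rm any}=\tilde\Theta\Big(\frac{SAH^3\min\{H,1/\rho\}}{\epsilon^2}\Big),\qquad N_{\rm Markov}=\tilde\Theta\Big(\frac{S^2AH^3\min\{H,1/\rho\}}{\epsilon^2}\Big).$$

**Remark 1 (the earlier bound).** In this range, a Markov learner can achieve $\tilde O(SAH^5/\epsilon^2)$ exactly when $S=\tilde O(\max\{H,\rho H^2\})$. For a concrete contradiction to Theorem 1 of Ghosh (2024), take $H=15$, $\rho=1/15$, $A=S$ and $\epsilon=c/\log S$, and let $S$ grow.

**Remark 2 (a discontinuity at $\rho=0$).** For every positive radius with $B\ge15d$, the Markov complexity is quadratic in $S$ once $\epsilon$ is small. At $\rho=0$ it is linear in $S$.

To see this, let $\chi_h$ be the state-action occupancies of the policy from Theorem 1. The Markov policy with these occupancies has the same values. Estimate it by the conditional action frequencies in $n$ fresh episodes. By the performance difference identity, each value changes by at most $2H\sum_h\|\hat\chi_h-\chi_h\|_1$, whose mean is at most $2H^2\sqrt{SA/n}$. Thus $O(SAH^5/\epsilon^2)$ further queries suffice.

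## 5 Discussions, Limitations, and Future Works

A robust constraint adds only logarithmic factors to the sample complexity when the policy may keep a little memory. It adds a factor $S$ when the policy must be Markov. The benchmark is the same Markov policy in both cases, so the benefit of memory here is statistical.

**Range of the results:** The lower bounds need $B\ge15\lceil\log_AS\rceil$, so that the agent can steer to a chosen row before the adversary diverts it. We do not determine $N_{\rm Markov}$ for $\rho<\min\{1/H,24\epsilon\}$. We treat only total variation, and we do not claim to compete with the best history-dependent policy.

**Dependency on the oracle:** Theorem 2 still uses the oracle. Theorem 1 does not, but its running time is a polynomial of high degree. Lowering that degree is a natural next step.

## References

- D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
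- R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 2020.
- E. Altman. *Constrained Markov Decision Processes*. CRC Press, 1999.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis, C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.
- O. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- S. Ganguly, A. Ghosh. Provably efficient sample complexity for robust CMDP. arXiv:2511.07486, 2025.
- A. Ghosh. Sample complexity for obtaining sub-optimality and violation bound for distributionally robust constrained MDP. 2024.
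- G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.
- J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu, C. Szepesvári. Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions. arXiv:2604.21177, 2026.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. *NeurIPS*, 2024.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- L. Shi, G. Li, Y. Wei, Y. Chen, M. Geist, Y. Chi. The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, 2023.
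- L. Shi, E. Mazumdar, Y. Chi, A. Wierman. Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. arXiv:2404.18909, 2024.
- S. Vaswani, L. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. arXiv:2206.06270, 2022.
- Y. Wang, F. Miao, S. Zou. Robust constrained reinforcement learning. arXiv:2209.06866, 2022.
- Z. Xu, K. Panaganti, D. Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*, 2023.
- M. Yin, Y.-X. Wang. Optimal uniform OPE and model-based offline reinforcement learning in time-homogeneous, reward-free and task-agnostic settings. arXiv:2105.06029, 2021.

**Organization of Appendix:** Appendix A proves Lemmas 1 and 2. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E states two results from the literature that these proofs use.

## A Proof of Lemmas 1 and 2

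### A.1 Proof of Lemma 1

(a) Every $P'$ in the ball satisfies $P'V\ge P'w\ge Pw-\rho\operatorname{sp}(w)$. Choose a value $\alpha$ of $V$ with $P(V>\alpha)\le\rho\le P(V\ge\alpha)$. Moving the highest mass $\rho$ to a minimizer gives the expectation $P\min\{V,\alpha\}-\rho(\alpha-\min V)$. This equals the lower bound for $w=\min\{V,\alpha\}$.

(b) By (a), $\min V\le\mathcal L_PV\le\min V+(1-\rho)\operatorname{sp}(V)$. Then (2) gives $\operatorname{sp}(V_h)\le1+(1-\rho)\operatorname{sp}(V_{h+1})$. Summing the geometric series proves the claim. ∎

### A.2 Proof of Lemma 2

Put $Y_h=V_h-\min V_h\in[0,B]$, $k_h=12\gamma B(H+1-h)$ and $\psi(y)=y+4\gamma y^2$. On $[0,B]$, the function $\psi$ is increasing, 2-Lipschitz and at most $3B/2$. Define

$$W_h=\min V_h+\psi(Y_h)-k_h=V_h+4\gamma Y_h^2-k_h.$$

Fix $(h,s,a)$ and write $P$ for its row. By Lemma 1 there is $\alpha\in[0,\max Y_{h+1}]$ such that $y=\min\{Y_{h+1},\alpha\}$ satisfies

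$$\ell_a:=\mathcal L_PY_{h+1}=Py-\rho\alpha\ge0.$$

Set $w=\min V_{h+1}+\psi(y)-k_{h+1}$. All claims other than (3) follow directly from these definitions.

We have $\operatorname{sp}(w)=\psi(\alpha)$ and $\operatorname{Var}_P(w)\le4\operatorname{Var}_P(y)$. Hence

$$\begin{aligned}Pw-\gamma\operatorname{Var}_P(w)-\rho\operatorname{sp}(w)&\ge\min V_{h+1}-k_{h+1}+\ell_a+4\gamma\big((Py)^2-\rho\alpha^2\big)\\&\ge\min V_{h+1}-k_{h+1}+\ell_a+4\gamma(\ell_a^2-B),\end{aligned}$$

where the last step uses $Py\ge\ell_a\ge0$ and $\rho B^2\le B$.

Let $\bar\ell=\sum_a\pi_h(a|s)\ell_a$. By (2) and Jensen's inequality, the right side of (3) is at least

$$V_h(s)-k_{h+1}+4\gamma(\bar\ell^2-B).$$

Since $\min V_h\ge\min V_{h+1}$ and $f\le1$, we have $Y_h(s)\le1+\bar\ell$. Therefore $\bar\ell^2\ge(Y_h(s)-1)_+^2\ge Y_h(s)^2-2B$. The last display is thus at least $V_h(s)+4\gamma Y_h(s)^2-k_h=W_h(s)$. ∎

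## B Proof of Theorem 1

Apply Lemma 2 to $P^0$, $\pi^*$ and $\gamma=4\eta$, once for $r$ and once for $g$. This gives deterministic vector-valued functions $W_h$ and $w_{h,s,a}$, and $12\gamma BH=\epsilon/2$. Put

$$e_h=6\xi(H+1-h)\le\epsilon/2,\qquad\tilde w_{h,s,a}=w_{h,s,a}-e_{h+1}.$$

**Concentration:** Fix a row $P^0$, a number $m$ and a scalar function $v$ with $|v-m|\le2B$. Then $X=\eta(v-m)$ satisfies $|X|\le1/2$. On this range,

$$e^{X-X^2}\le1+X,\qquad e^{-X+X^2}\le1-X+4X^2.$$

By Chernoff's method, each of the following fails with probability at most $e^{-N\eta\xi}$:

$$\hat P\phi_m(v)\le P^0v+\xi,\tag{5}$$

$$\hat P\phi_m(v)\ge P^0v-4\eta P^0(v-m)^2-\xi.\tag{6}$$

At each row, apply (5) to both coordinates of every probe, conditionally on the samples from later steps. Apply (6) to both coordinates of $\tilde w_{h,s,a}$, with $m$ equal to $P^0_{h,s,a}\tilde w_{h,s,a}$ rounded down to $G$.

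There are at most $4HSA(49H^2/\epsilon)^7$ such inequalities, and $N\eta\xi\ge8\log(49H^2SA/(\epsilon\delta))$. So they all hold with probability at least $1-\delta$. We work on this event.

**The promises are kept:** Fix $P\in\mathcal P$. We claim that the expected remaining payoff vector from $(h,s,\lambda)$ is at least $q_{h,s,\lambda}$. This is trivial at $H+1$. If it holds at $h+1$, the memory update shows that the payoff vector is at least

$$\mathbf f_h+Pv_\vartheta\ \ge\ \mathbf f_h+P^0v_\vartheta-\rho(u-l)\ \ge\ \mathbf f_h+\hat P\phi_m(v_\vartheta)-\rho(u-l)-\xi.$$

Here $(a,\vartheta)$ is the stored pair, all rows are those at $(h,s,a)$, and the last step is (5). The payoff vector is also nonnegative, so the claim follows.

In particular, all promises lie in $[0,H]^2$, and $(V_r^{\hat\pi},V_g^{\hat\pi})\ge v^0$.

**The promises are large enough:** We claim that $W_h(s)-e_h\in\mathcal C_h(s)$ for all $s$. This holds at $H+1$. Assume it at $h+1$, and fix $s$, $a$ and $\lambda\in\Lambda$. We drop the row subscripts.

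The sets $\mathcal C_{h+1}(s')$ are downward closed, so $\tilde w(s')\in\mathcal C_{h+1}(s')$ for all $s'$. Coordinatewise, round $\min\tilde w$ and $P^0\tilde w$ down to $G$ to obtain $l$ and $m$. Round $\max\tilde w$ up to obtain $u$. This is possible because $\tilde w\in[-H,3H/2]^2$. Moreover,

$$u-l\le\operatorname{sp}(w)+2\xi\le2B.$$

Thus $(\lambda,l,m,u)$ is a probe, and $\tilde w(s')$ is feasible in (4) for every $s'$. By (6) and $P^0(\tilde w-m)^2\le\operatorname{Var}_{P^0}(w)+\xi^2$,

$$\begin{aligned}\lambda\cdot q_{h,s,\lambda}&\ge\lambda\cdot\big[\mathbf f_h+\hat P\phi_m(\tilde w)-\rho(u-l)-\xi\big]\\&\ge\lambda\cdot\big[\mathbf f_h+P^0w-\gamma\operatorname{Var}_{P^0}(w)-\rho\operatorname{sp}(w)\big]-e_{h+1}-5\xi.\end{aligned}$$

Averaging over $a\sim\pi_h^*(\cdot|s)$ and using (3) gives

$$\lambda\cdot(q_{h,s,\lambda}-W_h(s))\ge-e_{h+1}-5\xi.$$

Every probability vector $\lambda'\in\mathbb R^2$ is within $\ell_1$ distance $1/J$ of some $\lambda\in\Lambda$. Also $\|q_{h,s,\lambda}-W_h(s)\|_\infty\le2H$ and $2H/J\le\xi$. It follows that

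$$\max_{v\in\mathcal C_h(s)}\lambda'\cdot v\ge\lambda'\cdot W_h(s)-e_h\quad\text{for every such }\lambda'.$$

The set $\mathcal C_h(s)$ is closed, convex and downward closed, so the separation theorem proves the claim.

**Sub-optimality and violation:** We have $W_1(s_1)-e_1\ge(V_r^{\pi^*}-\epsilon,\ b-\epsilon)$. Hence $v^0$ is at least this vector, and $\hat\pi$ is $\epsilon$-accurate. ∎

## C Proof of Theorem 2

Put $\kappa=2(S+\log(HSA/\delta))/N$. Apply Lemma 6 with $t=N/2$, Markov's inequality and a union bound. With probability at least $1-\delta$, every row satisfies

$$\sum_{s'}\Big(\sqrt{\hat P(s')}-\sqrt{P^0(s')}\Big)^2\le\mathrm{KL}(\hat P\|P^0)\le\kappa.$$

Let $(P,Q)$ be either $(P^0,\hat P)$ or $(\hat P,P^0)$, and put $\gamma=\epsilon/(72BH)$. In each row, multiply the identity

$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P\,(\sqrt Q-\sqrt P)$$

by $w-Pw$ and sum over states. By Cauchy–Schwarz, *every* $w$ of span at most $3B/2$ satisfies

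$$|Qw-Pw|\le\tfrac32B\kappa+2\sqrt{\kappa\operatorname{Var}_P(w)}\le\gamma\operatorname{Var}_P(w)+2\kappa/\gamma.\tag{7}$$

Take any Markov $\pi$ and payoff $f$. Let $V^P,V^Q$ be their robust values around $P,Q$, and apply Lemma 2 around $P$. Backward induction using Lemma 1(a), (7) and (3) gives $V_h^Q\ge W_h-2(H+1-h)\kappa/\gamma$. Therefore

$$V_1^Q\ge V_1^P-\frac\epsilon6-\frac{144BH^2\kappa}{\epsilon}\ge V_1^P-\frac\epsilon3.$$

The two choices of $(P,Q)$ give the uniform bound.

The policy $\pi^*$ now has zero penalty. So a maximizer $\hat\pi$ satisfies $\hat V_r^{\hat\pi}\ge\hat V_r^{\pi^*}$ and $\beta(b-\epsilon/3-\hat V_g^{\hat\pi})_+\le H$. The uniform bound gives sub-optimality at most $2\epsilon/3$ and violation at most $\epsilon$. ∎

## D Proof of Theorem 3

We build $\Omega(H/d)$ blocks, each of which hides one special row among $\Theta(SA)$ candidates. An accurate policy must locate a constant fraction of the special rows. For Markov policies, recognizing a special row amounts to estimating an $\ell_1$ norm in dimension $\Theta(S)$.

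Family I proves part (a). Family II proves part (b) for $\rho\ge1/H$, and Family III proves it for $\rho\ge24\epsilon$.

### D.1 The common construction

Put

$$n=\lfloor S/4\rfloor,\quad M=nA,\quad p=1/B,\quad D=d+4,\quad K_0=\lfloor B/(3D)\rfloor,\quad T=K_0D.$$

Since $B\ge15d\ge3D$, we have $K_0\ge1$ and $B/6\le T\le B/3$.

**Epochs:** An epoch consists of one reset step, $K_0$ blocks of $D$ steps each, and $T$ paying steps. Its length is at most $B$. We use as many epochs as fit in the horizon, and leftover steps pay nothing. The total number $K$ of blocks satisfies

$$K\ge\frac{H}{2B}\cdot\frac{B}{6D}\ge\frac{H}{60d}.$$

There are four sinks $z_{00},z_{01},z_{10},z_{11}$. At a paying step, $z_{ij}$ gives reward $i$ and utility $j$. All other payoffs are zero, apart from one change in Family III.

Transitions depend on the step, so states can be reused. At most $3n+6\le S$ states have a role at any step. The others behave like $z_{00}$.

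**Shielded rows:** A state-action pair *moves by $Q$* if its nominal row is

$$\rho\,\delta_{z_{11}}+(1-\rho)Q.$$

We call such a row shielded. It *exits with $(\alpha,\alpha')$* if $Q$ is the law of a sink whose two indices are independent Bernoulli variables with means $\alpha,\alpha'$. At a reset step, every pair moves to the entry state of the epoch's first block. At other steps, each sink moves to itself.

**Blocks:** The entry state, at local step $0$, moves to the root of an action tree of depth $d$ with $n$ leaves. Every action at an internal node moves to one of its children. The $M$ leaf-action pairs, at local step $d+1$, are the *candidates*.

At local step $d+2$ there are $2n$ *targets* $t_{j,\pm}$ and a state $o$. From $o$, two moves lead to the next entry state, or to $z_{00}$ in the last block of an epoch.

Candidate $i$ of block $k$ has a parameter $\theta_{k,i}\in[-1,1]^n$. For $\theta\in[-1,1]^n$, write

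$$U_\theta(t_{j,\pm})=\frac{1\pm\theta_j}{2n},\qquad U=U_0,\qquad\|\theta\|=\frac1n\sum_j|\theta_j|.$$

In Families I and III, a candidate with parameter $\theta$ moves by $pU_\theta+(1-p)\delta_o$. Family II changes the entry and candidate rows. In every family, only the candidate rows depend on the parameters.

**Evaluation of a Markov policy:** The value at a reset step is the same in all states. The total value is therefore the sum of the values of the epochs, each computed with terminal value zero.

Within an epoch, define $\sigma_h=\mathbf 1\{h\text{ is paying}\}+(1-\rho)\sigma_{h+1}$, with terminal value zero. If $z_{00}$ has the minimum value $0$ and $z_{11}$ has the maximum value, Lemma 1 shows that a shielded row is worth $(1-\rho)QV$.

By backward induction, all values after the reset step lie in $[0,\sigma_h]$, and $z_{ij}$ has value vector $(i,j)\sigma_h$. At non-paying steps, the *normalized* values $V_h/\sigma_h$ obey the ordinary Bellman equation with $Q$ at every shielded row. At these steps,

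$$T/3\le T(1-\rho)^{2T}\le\sigma_h\le T.\tag{8}$$

Let $\sigma$ be the value of $\sigma_h$ at a reset step. If block $k$ is the $i$th of its epoch, put $\omega_k=p\sigma(1-p)^{i-1}$ in Families I and III, and $\omega_k=p\sigma(1-2p)^{i-1}$ in Family II. Let $\bar\omega=\sum_k\omega_k$. From (8) and $K_0\le B/15$,

$$\frac1{36}\le\omega_k\le\frac13,\qquad\bar\omega\ge\frac K{36},\qquad\frac{\omega_k}{\bar\omega}\le\frac{12}K.\tag{9}$$

### D.2 The priors

Set $\Delta=50\epsilon/\bar\omega\le1800\epsilon/K$. Draw independent uniform indices $I_k\in[M]$. Then draw the parameters independently, with $\theta_{k,i}\sim\Pi_1$ if $i=I_k$ and $\theta_{k,i}\sim\Pi_0$ otherwise.

- In Family I, $\Pi_0$ and $\Pi_1$ are the point masses at $0$ and $(\Delta,\dots,\Delta)$.
- In Families II and III, let $L$ be the least even integer with $2^L\ge20n$. Take $\nu_0,\nu_1,\Delta_L$ from Lemma 7, and put $\tau=\Delta/\Delta_L\le L\Delta/c_0$. Under $\Pi_i$, the coordinates of $\theta/\tau$ are independent with law $\nu_i$.

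The assumption on $\epsilon$ ensures that $\Delta,\tau\le1$. Let $a_i=\mathbb E_{\Pi_i}\|\theta\|$, so that $a_1-a_0=\Delta$.

Let $\mathcal E$ be the event that every $\|\theta_{k,i}\|$ is within $\Delta/10$ of its mean $a_0$ or $a_1$. In Family I this event is certain. In the other families, Hoeffding's inequality and $S\ge C\log^3(HSA)$ give

$$\Pr(\mathcal E^c)\le2HSA\exp\big(-nc_0^2/(50L^2)\big)\le1/10.$$

### D.3 Accurate policies locate the special rows

Let $\mu_k$ be the law of the candidate that a policy plays in block $k$, given that it plays one. For a Markov policy, $\mu_k$ depends only on its actions in the tree. Put

$$Z=\sum_k\omega_k\sum_i\mu_k(i)\|\theta_{k,i}\|,\qquad\bar U_k=\sum_i\mu_k(i)U_{\theta_{k,i}}.$$

**Lemma 3.** *Each family has a threshold $b$, independent of the parameters, such that on $\mathcal E$ the instance is feasible and*

$$Z\ge\bar\omega(a_1-\Delta/10)-10\epsilon.\tag{10}$$

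*This holds for every $\epsilon$-accurate policy in Family I, and for every $\epsilon$-accurate Markov policy in Families II and III.*

*Proof.* **Family I.** The targets $t_{j,+}$ exit with $(1,0)$, and the targets $t_{j,-}$ exit with $(0,0)$. Set $b=0$. The Markov policy that always selects $I_k$ has robust reward $\bar\omega(1+\Delta)/2$.

Let $P^\dagger\in\mathcal P$ move mass $\rho$ from $z_{11}$ to $z_{00}$ in every row. For a general policy, define $\mu_k$ under $P^\dagger$. It depends only on the policy and on the parameters of earlier blocks.

Under $P^\dagger$, the probability of playing a candidate in block $k$ does not depend on the policy, and the expected reward is $(\bar\omega+Z)/2$. This bounds the robust reward from above. So accuracy gives $Z\ge\bar\omega\Delta-2\epsilon$, which implies (10).

**Family II ($\rho\ge1/H$, so $p=\rho$).** The entry state moves to the root with weight $1-p$ and to a waiting line with weight $p$. The line ends by moving by $U$, so that it reaches the targets at local step $d+2$. A candidate has the unshielded nominal row

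$$\rho\,\delta_{z_{10}}+\rho\,U_\theta+(1-2\rho)\delta_o.$$

At a target, action 1 exits with $(1,1/2)$ and all other actions exit with $(0,1)$. Let $x_k(t)$ be the probability of action 1. The normalized value of $t$ is $(x_k(t),\,1-x_k(t)/2)$.

Apply Lemma 1 to a candidate row. For the reward, the adversary removes the mass on $z_{10}$. For the utility, it removes the mass on the targets, provided that $o$ has normalized utility at most $1/2$.

Let $(R,G')$ be the normalized value of $o$. Normalizing the candidate row introduces a factor $1/(1-\rho)$, which cancels the weight $1-p$ of the tree. So the entry state has normalized value

$$\Big(p(U+\bar U_k)x_k+(1-2p)R,\quad p(1-Ux_k/2)+(1-2p)G'\Big).$$

If $G'\le1/2$, the second coordinate is at most $1/2$. The proviso therefore holds by backward induction from $z_{00}$. We conclude that

$$V_r=\sum_k\omega_k(U+\bar U_k)x_k,\qquad V_g=\sum_k\omega_k(1-Ux_k/2).$$

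Since $(U_\theta-U)x=\frac1{2n}\sum_j\theta_j\big(x(t_{j,+})-x(t_{j,-})\big)\le\|\theta\|/2$,

$$V_r+4V_g\le4\bar\omega+Z/2.\tag{11}$$

Set $b=3\bar\omega/4$. Call $x$ *aligned* with $\theta$ if $x(t_{j,+})=\mathbf 1\{\theta_j\ge0\}=1-x(t_{j,-})$. The policy that selects $I_k$ and aligns $x_k$ with $\theta_{k,I_k}$ has utility $b$ and attains equality in (11).

The value $V_r+4V_g$ of an accurate policy is at most $5\epsilon$ below that of this policy. Hence $Z\ge\sum_k\omega_k\|\theta_{k,I_k}\|-10\epsilon$, which gives (10).

**Family III ($\rho\ge24\epsilon$).** Each target $t$ has its own *switch* at local step $d+3$.

- At $t$, action 1 moves to the switch, and all other actions exit with $(1/2,1/2)$.
- At the switch, action 1 exits with $(1,0)$, and all other actions exit with $(0,1)$.

Let $y_k(t)$ and $x_k(t)$ be the probabilities of action 1 at $t$ and at its switch. The normalized value of $t$ is $(v_k(t),1-v_k(t))$, where

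$$v_k=\tfrac12+y_k\big(x_k-\tfrac12\big).$$

So far, $V_r=\sum_k\omega_k\bar U_kv_k$ and $V_r+V_g=\bar\omega$.

At the target step $h_k$ of each block, we now add $n+1$ *checkers*, which no nominal row enters.

- Checker $j\in[n]$ moves to the switches of $t_{j,+}$ and $t_{j,-}$ with weight $1/(2T)$ each, and to $z_{00}$ otherwise.
- Checker $0$ moves to $z_{01}$ with weight $1/(2T)$, and to $z_{00}$ otherwise.

At this step, checkers receive utility $0$ and all other states receive utility $1$.

The reward values of the checkers lie in $[0,\sigma_{h_k}]$, so $V_r$ is unchanged. Relative to $z_{00}$, the utility value of checker $j\ge1$ is

$$-1+\frac{\sigma_{h_k}}{2T}\big(2-x_k(t_{j,+})-x_k(t_{j,-})\big),$$

and that of checker $0$ is $-1+\sigma_{h_k}/(2T)<0$. The minimum over all states, relative to $z_{00}$, is therefore

$$m_k=-1+\frac{\sigma_{h_k}}{2T}(1-E_k),\qquad E_k=\max_j\big(x_k(t_{j,+})+x_k(t_{j,-})-1\big)_+.$$

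Every row at step $h_k-1$ is shielded and avoids the checkers, and $z_{11}$ still has the maximum value. So the modification adds the same number $1+\rho m_k$ to all utility values at that step, and hence at all earlier steps. Treating the blocks from last to first, we obtain

$$V_r+V_g=C_*-\sum_k\frac{\rho\sigma_{h_k}}{2T}E_k,\tag{12}$$

where $C_*$ depends on neither the policy nor the parameters.

Set $R_*=\bar\omega(3+a_1-\Delta/10)/4$ and $b=C_*-R_*$. Consider the policy that selects $I_k$, aligns $x_k$ with $\theta_{k,I_k}$, and uses

$$y_k=\frac{1+a_1-\Delta/10}{1+\|\theta_{k,I_k}\|}\,x_k.$$

On $\mathcal E$ these are valid probabilities. This policy has $E_k=0$, reward $R_*$ and utility $b$.

An accurate policy thus has $V_r\ge R_*-\epsilon$ and $V_r+V_g\ge C_*-2\epsilon$. By (8) and (12), $E_k\le12\epsilon/\rho\le1/2$ for every $k$. Consequently, for every $k$ and $j$,

$$\big(x_k(t_{j,+})-\tfrac12\big)_++\big(x_k(t_{j,-})-\tfrac12\big)_+\le\tfrac12.$$

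It follows that $U_\theta v_k\le(3+\|\theta\|)/4$ for every $\theta$. Hence $R_*-\epsilon\le(3\bar\omega+Z)/4$, which gives (10). ∎

### D.4 Locating the special rows takes many queries

Set $N_0=\lfloor B/(200\Delta^2)\rfloor$ in Family I, and $N_0=\lfloor nLB/(4e\tau^2)\rfloor$ in Families II and III.

**Lemma 4.** *Draw a candidate's parameter from $\Pi_0$ or from $\Pi_1$, and then draw $N_0$ samples from its row. The two resulting laws are within total variation distance $1/20$.*

*Proof.* In Family I, one sample has relative entropy at most $p\Delta^2$, and Pinsker's inequality applies.

In the other families, condition on everything in the samples except the signs of the targets. The law of this information does not depend on $\theta$. The sign sequences of different pairs are then independent.

Suppose that pair $j$ is hit $n_j$ times. Under $\Pi_i$, the density of its signs $\varsigma$ with respect to the uniform law is

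$$\int\prod_{t=1}^{n_j}(1+\tau u\varsigma_t)\,\nu_i(du)=\sum_{F\subseteq[n_j]}\tau^{|F|}\Big(\int u^{|F|}\nu_i(du)\Big)\prod_{t\in F}\varsigma_t.$$

The moments agree up to degree $L$ and differ by at most $2$ in higher degrees. By Cauchy–Schwarz and orthogonality, the distance for this pair is at most $\big(\sum_{\ell>L}\binom{n_j}{\ell}\tau^{2\ell}\big)^{1/2}$.

The count $n_j$ is binomial with $N_0$ trials and success probability at most $p/n$. So for $\ell>L$,

$$\mathbb E\binom{n_j}{\ell}\tau^{2\ell}\le\frac{(N_0p\tau^2/n)^\ell}{\ell!}\le\frac{(L/(4e))^\ell}{\ell!}\le4^{-\ell}.$$

Summing over pairs and using Jensen's inequality bounds the total distance by $n2^{-L}\le1/20$. ∎

**Lemma 5.** *Let $N_k$ be the number of queries that a learner makes to the candidates of block $k$. Its output satisfies*

$$\mathbb E\,\mu_k(I_k)\le\frac15+\frac{20\,\mathbb EN_k}{M(N_0+1)}.$$

*Proof.* Draw in advance an infinite sequence of samples for every row. After the learner stops, draw $\hat I\sim\mu_k$. Recall that $\mu_k$ is determined by the output and the parameters of other blocks.

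Let $\mathbb P_i$ be the law of the experiment given $I_k=i$. Let $\mathbb P_0$ be its law when all parameters of block $k$ are drawn from $\Pi_0$. Put $t=M(N_0+1)/20$ and define two events.

- $F_i$: we have $\hat I=i$, and candidate $i$ is queried at most $N_0$ times.
- $F_i'$: candidate $i$ receives at least $N_0+1$ of the first $\lfloor t\rfloor$ queries to the candidates of block $k$.

Both events can be decided by running the learner until it stops or requests sample $N_0+1$ of candidate $i$. They therefore depend on that candidate only through its first $N_0$ samples. All other variables involved are independent of those samples and have the same law under $\mathbb P_i$ and $\mathbb P_0$. By Lemma 4,

$$\mathbb P_i(F_i\cup F_i')\le\mathbb P_0(F_i\cup F_i')+1/20.$$

In any run, at most one of the events $F_i$ occurs, and at most $M/20$ of the events $F_i'$ occur. Also, $\{\hat I=i\}\subseteq F_i\cup F_i'\cup\{N_k>t\}$. Averaging over $i$ and using Markov's inequality gives

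$$\Pr(\hat I=I_k)\le\frac1M+\frac1{20}+\frac1{20}+\frac{\mathbb EN_k}{t}.$$

Since $M\ge10$, the lemma follows. ∎

### D.5 Completing the proof

On $\mathcal E$, we have $Z\le\bar\omega(a_0+\Delta/10)+\Delta\sum_k\omega_k\mu_k(I_k)$. Combine this with (10) and $10\epsilon=\bar\omega\Delta/5$. An accurate output then satisfies

$$\sum_k\frac{\omega_k}{\bar\omega}\mu_k(I_k)\ge\frac35.$$

Suppose that a learner with budget $N_{\rm tot}$ succeeds with probability at least $3/4$ on every feasible instance. Taking expectations and using (9) and Lemma 5,

$$\frac25<\frac9{10}\cdot\frac34\cdot\frac35\le\frac15+\frac{240N_{\rm tot}}{KM(N_0+1)}.$$

Hence $N_{\rm tot}\ge KM(N_0+1)/1200$.

In Family I, $N_0+1\ge B/(200\Delta^2)$. In Families II and III, $N_0+1\ge c_0^2nB/(4eL\Delta^2)$. Substituting $\Delta\le1800\epsilon/K$, $K\ge H/(60d)$, $M=nA$, $n\ge S/8$ and $L=O(\log S)$ proves parts (a) and (b). ∎

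## E Technical Lemmas

**Lemma 6** (Agrawal, 2020, Theorem I.3). *Let $\hat P$ be the empirical law of $N$ independent samples from a distribution $P$ on $S$ points. For $0\le t<N$,*

$$\mathbb E\exp\big(t\,\mathrm{KL}(\hat P\|P)\big)\le(1-t/N)^{-(S-1)}.$$

**Lemma 7** (Cai and Low, 2011, Lemma 1, with Bernstein's estimate quoted there). *There is an absolute constant $c_0>0$ with the following property. For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to degree $L$ and for which*

$$\Delta_L:=\int|u|\,\nu_1(du)-\int|u|\,\nu_0(du)\ge\frac{c_0}L.$$
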